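# The Privacy Amplification Exponent of Secure Aggregation for Arbitrary Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, secure aggregation hides individual uploads from the server, and it is commonly credited with dividing the privacy loss by the number $r$ of devices. This rule is exact for the Gaussian mechanism, but a locally trained model is generally not Gaussian. We determine what aggregation gives when all that is known of the local algorithm is that it satisfies $\rho$-zero-concentrated differential privacy (zCDP) for each of a device's $m$ records. For worst-case data, nothing is gained until $\log r$ reaches $\rho m^2$. For independently sampled data, even when the adversary knows them, the expected privacy loss is multiplied by $r^{-\kappa(\rho m)+o(1)}$ for the worst local algorithm, and we find the exponent $\kappa$ exactly. It equals one if and only if $\rho m\le a_*\approx0.789$, and it decays like $2/(\rho m)$. The proof rests on an amplification theorem that needs only a bound on the probability of re-identifying one anonymous upload, and on a sharp Rényi information bound for zCDP.

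## I. Introduction

Phones, wearables and other edge devices hold data that are valuable for machine learning and too sensitive to collect. Federated learning [1] leaves these data in place. Each device trains on its own records and uploads the result. Since uploads can still expose records, devices randomize their training, and secure aggregation [2] restricts the server to the sum of the uploads.

Hu, Guo and Gong [3] combine these protections in two steps. They first show that a locally trained model is $\rho$-zCDP. They then infer an equivalent Gaussian variance from $\rho$ and the sensitivity, add the variances of $r$ devices, and conclude that the sum is $\rho/r$-zCDP. The second step uses almost nothing about local training beyond its privacy parameter. This raises a question: *how much amplification follows from that parameter alone?*

The main general tool is amplification by shuffling [4]–[7], which hides a device among others whose output distributions overlap with its own. Here two devices may differ in all $m$ records, so their output distributions can be $\rho m^2$ apart in relative entropy. We will see that no theorem covering all datasets gives a gain with substantially fewer than $e^{\rho m^2}$ devices.

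In this paper, we show that typical datasets behave very differently. Our contributions are the following.

- We prove that on every dataset, aggregation multiplies the average device's privacy loss by at most the probability of re-identifying one anonymous upload, up to logarithmic factors.
- We bound the Rényi information between independent records and the output of any zCDP mechanism, up to a critical order $1+\kappa(\rho m)$.
- We deduce the amplification factor $r^{-\kappa(\rho m)+o(1)}$ and construct mechanisms that attain it. When $\kappa<1$, it solves
$$\int_0^{\kappa}\frac{dt}{2/(\rho m)-t-t^2}=\log\Big(1+\frac1\kappa\Big).$$
- We show that $\log r=\rho m^2$ is the sharp threshold for worst-case data.

Sections II and III give the background and the model. Section IV develops the two tools, Section V derives the privacy guarantee, and Section VI proves its tightness. Section VII lists numerical values, Section VIII discusses related work, and Section IX concludes. Proofs are in the Appendix.

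## II. Preliminaries

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We write $\mathrm D_\alpha$ for the Rényi divergence of order $\alpha$ and $\mathrm{KL}$ for relative entropy. Two datasets are adjacent if one is obtained from the other by replacing a record.

**Definition 1** (zCDP [8]). A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathrm D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\alpha\rho$ for all adjacent $S,S'$ and all $\alpha>1$.

Let $Y\sim\mathcal M(S)$ and $\ell=\log\frac{d\mathcal M(S')}{d\mathcal M(S)}(Y)$. The definition bounds $\mathbb Ee^{z\ell}$ by $e^{\rho z(z-1)}$ for $z\notin[0,1]$, and Jensen's inequality bounds it by one for $z\in[0,1]$. Hence
$$\mathbb Ee^{z\ell}\le e^{\rho(z-1/2)^2}\qquad(z\in\mathbb R).\tag{1}$$

**Lemma 1** ([8]). Adding $\mathcal N(0,1)$ to a statistic of sensitivity $\sqrt{2\rho}$ is $\rho$-zCDP. The parameter is preserved by post-processing and by data-independent mixtures, and it adds under adaptive composition. For datasets differing in $k$ records, Definition 1 holds with $k^2\rho$ in place of $\rho$.

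**Lemma 2** ([9], [10]).

1. For probability measures $\pi,\nu$, we have $\mathbb E_\pi h\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^h$.
2. If $\mu=\mu_1\otimes\dots\otimes\mu_m$, then $\mathrm{KL}(\nu\|\mu)\le\sum_j\mathbb E_{S\sim\nu}\mathrm{KL}(\nu(\cdot\mid S_{-j})\|\mu_j)$.
3. For independent centered $X_i$ and $1\le p\le2$, we have $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$.

## III. System Modeling and Problem Formulation

### A. Federated Learning System

A round involves $r\ge2$ honest devices. Device $i$ holds $D_i\in\mathcal X^m$, where $\mathcal X$ is any countable set, and $D=(D_1,\dots,D_r)$. All devices run the same $\rho$-zCDP mechanism $\mathcal M$ with independent randomness. The current global model is part of the description of $\mathcal M$. Device $i$ obtains an output $Y_i$ with law $P_i=\mathcal M(D_i)$ on a standard Borel space.

The server receives the sum of some encoding of the outputs. Every such sum is a function of the multiset $H=\{Y_1,\dots,Y_r\}$. Conversely, for finite output sets, the sum of one-hot encodings equals $H$. Since the encoding is unrestricted, we take $H$ as the server's view and write $H_D$ for its law. Our results therefore also apply to shuffling.

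### B. Threat Model

The server follows the protocol and tries to learn one record. It knows all other records on all devices, so their randomness provides no protection. A fixed set of further devices may collude with it. Their uploads can be subtracted, and they are not counted in $r$. The aggregation protocol is treated as ideal.

### C. The Amplification Factor

Write $D'\sim_iD$ if $D'$ replaces one record of device $i$. The privacy loss of that device is
$$\mathcal L_i(D)=\sup_{D'\sim_iD}\mathrm{KL}(H_D\|H_{D'})\le\rho .$$
We study
$$\Gamma_{\rm wc}=\sup_{\mathcal X,\mathcal M,D}\frac{\mathcal L_1(D)}\rho,\qquad
\Gamma_{\rm iid}=\sup_{\mathcal X,\mathcal M,\mu}\frac{\mathbb E_{D\sim\mu^{\otimes r}}\mathcal L_1(D)}\rho,$$
where $\mu$ ranges over product laws on $\mathcal X^m$. The Gaussian rule predicts $1/r$ for both.

Our upper bounds control more than relative entropy. Put
$$\omega=(32\rho\log(er))^{-1/2}.$$
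When $\omega>1$, let $\rho_i(D)$ be the least number such that $\mathrm D_\alpha(H_D\|H_{D'})$ and $\mathrm D_\alpha(H_{D'}\|H_D)$ are at most $\alpha\rho_i(D)$ for all $D'\sim_iD$ and $1<\alpha\le\omega$. This is a per-instance form of truncated CDP [11], [12], and $\mathcal L_i\le\rho_i$.

Some restriction on the order is necessary. For the Gaussian mechanism on identical local datasets, the likelihood ratio of $H$ is $r^{-1}\sum_le^{\ell(Y_l)}$. Keeping one term gives $\mathrm D_\alpha\ge\alpha\rho-\frac\alpha{\alpha-1}\log r$, so the all-orders parameter does not improve.

## IV. Our Accounting Approach

We first reduce the privacy of the aggregate to a property of a single upload, and then control that property using zCDP.

### A. Bounding the Privacy Loss with Re-identification

Suppose an observer who knows $D$ sees the output $y$ of a uniformly random device. The posterior probability of device $i$ is $w_i(y)=\frac{dP_i}{d(P_1+\dots+P_r)}(y)$. A guess drawn from this posterior is correct with probability
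$$R(D)=\frac1r\sum_i\int w_i\,dP_i=\int\sum_iw_i^2\,d\bar P\ \ge\ \frac1r,\qquad \bar P=\frac1r\sum_iP_i.$$
To measure what the multiset reveals about the output of device $i$, define
$$\chi_i=\sup\Big\{\mathbb E\big(\mathbb E[s(Y_i)\mid H]\big)^2:\ |s|\le1,\ \mathbb Es(Y_i)=0\Big\}.$$

**Lemma 3.** Let $\delta\in(0,1]$, $t=\sqrt{32\rho\log(e/\delta)}$ and $1<\alpha\le1/t$. If $D'\sim_iD$, then both Rényi divergences of order $\alpha$ between $H_D$ and $H_{D'}$ are at most $C\alpha t^2(\chi_i+\delta)$.

*Proof.* See Appendix A. ∎

**Lemma 4.** For arbitrary laws $P_1,\dots,P_r$, we have $\frac1r\sum_i\chi_i\le4R\log(er)$.

*Proof.* See Appendix B. ∎

**Theorem 1.** If $\omega>1$, then for every $\rho$-zCDP mechanism and every $D$,
$$\frac1r\sum_i\rho_i(D)\le C\rho\,R(D)\log^2(er).$$

*Proof.* Take $\delta=1/r\le R$ in Lemma 3 and apply Lemma 4. ∎

The theorem does not require the $P_i$ to share a common component or to have bounded likelihood ratios.

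### B. Bounding Re-identification with zCDP

For $b>0$, and for $x\ge0$ with $x+x^2<b$, let
$$J_b(x)=\int_0^x\frac{dt}{b-t-t^2}.$$
This function increases from $0$ to $\infty$. Hence $J_b(x)=\log(1+1/x)$ has a unique solution $x_b$, which is continuous and increasing in $b$. Define
$$\kappa(a)=\min\{1,x_{2/a}\}.\tag{2}$$

**Theorem 2.** Let $\eta\in(0,1)$, $\rho\le\eta/8$ and $\kappa=\kappa(\rho m/(1-\eta))$. Let $S$ have a product law $\mu$ on $\mathcal X^m$, let $\mathcal M$ be $\rho$-zCDP, and let $Q$ be the marginal law of $Y\sim\mathcal M(S)$. Then $g_y(S)=\frac{d\mathcal M(S)}{dQ}(y)$ satisfies
$$\mathbb E\,g_Y(S)^\kappa=\int\mathbb E_\mu\big[g_y^{1+\kappa}\big]\,dQ(y)\le\frac{31}{\sqrt\eta}.$$

*Proof.* See Appendix C. ∎

By Markov's inequality, an upload is more than $r$ times likelier under its own dataset than under the population with probability $O(\eta^{-1/2}r^{-\kappa})$.

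## V. Privacy Analysis

Combining the two tools gives the following guarantee.

**Theorem 3.** Let $\eta,\rho,\kappa,\mu,\mathcal M$ be as in Theorem 2, and suppose $\omega>1$. If $D\sim\mu^{\otimes r}$, then for every device $i$,
$$\mathbb E\rho_i(D)\le\frac{C}{\sqrt\eta}\,\rho\,r^{-\kappa}\log^2(er).$$

*Proof.* See Appendix D. ∎

The attacked record and its replacement are chosen after $D$ is drawn. The mechanism must be chosen independently of $D$. This holds, conditionally on earlier rounds, whenever the devices have not participated before.

As an example, the local training of [3] takes $\tau$ steps with batch size $\gamma$, gradient bound $G$ and noise variance $\sigma^2$. Its local guarantee has $\rho m=2\tau G^2/(\gamma\sigma^2)$. If $\sigma^2\ge2.6\,\tau G^2/\gamma$ and $m\ge C\log(er)$, then Theorem 3 applies with $\eta=0.02$ and $\kappa=1$. It gives the factor $1/r$, up to logarithms and in the sense of Section III-C, without smoothness or convexity.

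A polynomial gain survives when the same devices return.

**Corollary 1.** Let $D\sim\mu^{\otimes r}$, $\omega>1$ and $T\rho\le1/16$. Suppose the devices take part in $T$ rounds, each using a $\rho$-zCDP mechanism determined by the earlier views. The loss $\mathcal L_i$ of the whole transcript satisfies
$$\mathbb E\mathcal L_i\le CT\rho\;r^{-\kappa(2\rho m)\kappa(2T\rho m)/4}\log^2(er).$$

*Proof.* See Appendix E. ∎

We do not claim that the exponent in Corollary 1 is optimal.

## VI. Tightness Analysis

The exponent in Theorem 3 is exact whenever the number of devices is subexponential in $m$.

**Theorem 4** (Amplification Exponent). Suppose $r\to\infty$, $\log r=o(m)$ and $\rho m\to a\in(0,\infty)$. Then
$$\Gamma_{\rm iid}=r^{-\kappa(a)+o(1)}.$$
The lower bound holds for uniformly random binary records.

*Proof.* See Appendix F. ∎

For $\kappa(a)<1$, the extremal mechanism usually outputs nothing and occasionally outputs a string weakly correlated with its dataset. Since zCDP permits a larger privacy loss on rarer events, the likelihood can rise more steeply as the correlation grows. Using this allowance fully leads to the integral in (2).

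This mechanism has $2^m+1$ outputs, which we may identify with elements of a prime field. By Newton's identities, the sum of the encodings $(y,y^2,\dots,y^r)$ determines $H$. Uploads of $O(rm)$ bits therefore suffice for the lower bound.

**Theorem 5** (Worst-Case Data). Suppose $\rho\to0$ and $\rho m^2\to\infty$, and fix $\varepsilon\in(0,1)$. If $\log r\le(1-\varepsilon)\rho m^2$, then $\Gamma_{\rm wc}\to1$. If $\log r\ge(1+\varepsilon)\rho m^2$, then $\Gamma_{\rm wc}\to0$.

*Proof.* See Appendix G. ∎

In particular, $\Gamma_{\rm wc}\to1$ throughout the regime of Theorem 4. Both lower bounds concern what can be inferred from $\rho$. They do not determine the privacy of the particular algorithm in [3].

## VII. Numerical Values

With $\Delta=\sqrt{1+4b}$ and $t_\pm=(\Delta\pm1)/2$,
$$J_b(x)=\frac1\Delta\log\frac{1+x/t_+}{1-x/t_-}.$$
Thus $\kappa(a)=1$ exactly when $a\le a_*$, where $J_{2/a_*}(1)=\log2$ gives $a_*\approx0.789$. Also, $\kappa(a)\sim2/a$ as $a\to\infty$.

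| $\rho m$ | $\le a_*$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\kappa(\rho m)$ | 1 | 0.859 | 0.539 | 0.275 | 0.157 |

## VIII. Related Work

Joint noise accounting over several local steps is also studied by Noble et al. [13] and Heikkilä [14], for additive noise. Elkordy et al. [15] bound the information in an aggregate under distributional assumptions on the updates. We allow any private local algorithm.

Amplification by shuffling was developed in [4]–[6], and the positive half of Theorem 5 adapts the clone argument of Feldman, McMillan and Talwar [6]. Wang et al. [7] treat metric privacy, which includes record-level pure privacy, using worst-case likelihood ratios between devices. Takagi and Liew [16] go beyond pure local privacy through the privacy blanket, and Shvets [17] obtains asymptotics for fixed channels. Theorem 3 holds uniformly over mechanisms in a regime where, by Theorem 5, a worst-case analysis gives no gain.

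Han and Niles-Weed [18] compare shuffled and independent samples through a $\chi^2$ capacity, and their work is the closest in spirit to Lemma 4. Our proof uses a chain rule familiar from finite de Finetti theorems [19] and the Jensen step of soft covering [20]. Planting random signs turns these into a multiplicative privacy bound.

For independent records, Bun and Steinke [8] bound the mutual information of a zCDP mechanism by $\rho m$. Rogers et al. [21] bound max-information under approximate privacy, which after conversion from zCDP costs a factor logarithmic in $m$. Theorem 2 avoids this factor and identifies the critical Rényi order when it is below two. Its proof follows the entropy method with exponentially integrable gradients [9], [22]. The sharp constant comes from Lemma 5 below and from measuring integrability under the posterior.

## IX. Conclusions

We have determined how much secure aggregation amplifies an arbitrary record-level zCDP algorithm. On independently sampled data, the factor $1/r$ is correct up to $r^{o(1)}$ exactly when $\rho m\le a_*$, and it is replaced by $r^{-\kappa(\rho m)}$ beyond that point. On worst-case data, amplification begins at $\log r=\rho m^2$. The exact exponent for repeated adaptive participation remains open.

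## Appendix

### A. Proof of Lemma 3

All expectations are under $D$. Let $\ell$ be the log-likelihood ratio of $Y_i$ as in (1), and put $u=e^\ell-1$ and $B=\{|\ell|>t\}$. For $p\in\{\alpha,1-\alpha\}$, let $\phi(x)=x^p-1-p(x-1)$. Since $p(p-1)=\alpha(\alpha-1)$,
$$\phi(e^z)=\alpha(\alpha-1)\int_0^z\!\!\int_0^se^{s+(p-1)s'}ds'\,ds\le\tfrac12\alpha(\alpha-1)z^2e^{\alpha|z|}.\tag{3}$$

By (1) and Chernoff's bound, $\Pr(|\ell|>x)\le2e^{-x^2/(8\rho)}$ for $x\ge4\rho$. Since $32\rho\le t^2\le t$, this gives $\Pr(|\ell|>jt)\le2\delta e^{-4j^2}$ for all integers $j\ge1$. Summing over the ranges $jt<|\ell|\le(j+1)t$ and using $\alpha t\le1$, we get
$$\Pr(B)\le C\delta,\qquad\mathbb E[u^2;B]\le\mathbb E[\ell^2e^{2\alpha|\ell|};B]\le C\delta t^2.\tag{4}$$

Reveal, in addition to $H$, whether $B$ occurs and, if it does, the value of $Y_i$. This can only increase both divergences. Put $\pi=\Pr(B^c\mid H)$. The likelihood ratio $\Lambda$ of the enlarged view is $e^\ell$ on $B$. On $B^c$ it is $1+h$, where
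$$h=\mathbb E[u\mathbf 1_{B^c}\mid H]/\pi,\qquad 1+h\in[e^{-t},e^t].$$
We have $|u\mathbf 1_{B^c}|\le Ct$ and $\mathbb E[u;B^c]=-\mathbb E[u;B]$. The definition of $\chi_i$ and (4) therefore give $\mathbb E[h^2\pi^2]\le Ct^2(\chi_i+\delta)$. Hence
$$\mathbb E[h^2;B^c]=\mathbb E[h^2\pi^2]+\mathbb E[h^2\pi(1-\pi)]\le Ct^2(\chi_i+\delta).$$

On $B^c$, (3) gives $\phi(\Lambda)\le C\alpha(\alpha-1)h^2$. On $B$, we use (3) and (4). Together,
$$\mathbb E\Lambda^p-1=\mathbb E\phi(\Lambda)\le C\alpha(\alpha-1)t^2(\chi_i+\delta).$$
The two divergences of the enlarged view equal $(\alpha-1)^{-1}\log\mathbb E\Lambda^p$ for the two values of $p$. ∎

### B. Proof of Lemma 4

Choose functions $s_i$ with $|s_i|\le1$ and $\int s_i\,dP_i=0$. Draw independent uniform signs $\xi_i$. Given these signs, draw the $Y_i$ independently from $P_i^\xi=(1+\xi_is_i)P_i$.

Unconditionally, the $Y_i$ are independent with laws $P_i$, and $\mathbb E[\xi_i\mid Y_1,\dots,Y_r]=s_i(Y_i)$. Writing $I$ for mutual information, Pinsker's inequality and the independence of the signs give
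$$\frac12\sum_i\mathbb E\big(\mathbb E[s_i(Y_i)\mid H]\big)^2\le\sum_iI(\xi_i;H)\le I(\xi;H).\tag{5}$$

Let $K_1,\dots,K_r$ be a uniformly random ordering of the devices, and put $Z_j=Y_{K_j}$. By the chain rule,
$$I(\xi;H)\le\sum_jI(\xi;Z_j\mid Z_{<j})\le\sum_jI(\xi,K_{<j},Z_{<j};Z_j).$$
Fix $j$, and let $U=\{K_j,\dots,K_r\}$ and $n=|U|$. The marginal law of $Z_j$ is $\bar P$. Its law given $(\xi,K_{<j},Z_{<j})$ is $n^{-1}\sum_{l\in U}P_l^\xi$. So the $j$th term equals
$$\mathbb E\log\Big(\frac rn\sum_{l\in U}\big(1+\xi_ls_l(Z_j)\big)w_l(Z_j)\Big).$$

Condition on $K_j$, $Z_j$ and $\xi_{K_j}$. The other signs remain uniform, and each other device lies in $U$ with probability $(n-1)/(r-1)$, independently of the signs. Since $\sum_lw_l=1$ and $\frac{r(n-1)}{n(r-1)}\le1$, Jensen's inequality bounds the term by
$$\mathbb E\log\Big(1+\frac{2r}nw_{K_j}(Z_j)\Big)\le\frac{2rR}n.$$
Summing over $n$ gives $I(\xi;H)\le2rR\log(er)$. Insert this in (5) and take the supremum over each $s_i$. ∎

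### C. Proof of Theorem 2

We first treat a single record.

**Lemma 5.** Let $f$ have all exponential moments under a probability measure $\nu_0$, and let $\nu_p\propto e^{pf}\nu_0$. For $\lambda>1$, put
$$W=\mathbb E_{X\sim\nu_1,\,X'\sim\nu_0}\,e^{\lambda(f(X)-f(X'))^2},$$
where $X$ and $X'$ are independent. Then for $0\le q\le2$,
$$\mathrm{KL}(\nu_q\|\nu_0)\le\frac{q^2(3+\log W)}{8(\lambda-1)}.$$

*Proof.* Let $V$ be the maximum of $\operatorname{Var}_{\nu_p}f$ over $p\in[0,2]$, and fix a maximizing $p$. Taylor's formula for the cumulant generating function gives
$$\mathrm{KL}(\nu_q\|\nu_{q'})\le V(q-q')^2/2\qquad(q,q'\in[0,2]).$$
It therefore suffices to prove that $u:=4(\lambda-1)V\le3+\log W$. Since $W\ge1$, we may assume $u\ge2$.

Put $h=f-\mathbb E_{\nu_p}f$ and $\beta=\mathbb E_{\nu_p}h_+=\mathbb E_{\nu_p}h_-\le\sqrt V/2$. Define probability measures $\pi_\pm=h_\pm\nu_p/\beta$, and set
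$$d_\pm=\mathbb E_{\pi_\pm}|h|,\qquad d=d_++d_-=V/\beta,\qquad s=V/(4\beta^2)\ge1.$$
Then $d^2=4Vs$. By Jensen's inequality,
$$\mathrm{KL}(\pi_+\|\nu_p)+\mathrm{KL}(\pi_-\|\nu_p)\le\log\frac{d_+d_-}{\beta^2}\le\log\frac{d^2}{4\beta^2}=\log(4s^2).$$
Moreover, $\log\frac{d\nu_p}{d\nu_{q'}}=(p-q')h+\mathrm{KL}(\nu_p\|\nu_{q'})$. Consequently,
$$\mathrm{KL}(\pi_+\|\nu_1)+\mathrm{KL}(\pi_-\|\nu_0)\le\log(4s^2)+(p-1)d_+-pd_-+\tfrac52V\le\log(4s^2)+1+d^2,$$
where we used $(p-1)d_+\le d\le1+d^2/4$ and $V\le d^2/4$.

Under $\pi_+\otimes\pi_-$, the difference $f(X)-f(X')$ has mean $d$. Lemma 2(1) thus gives $\lambda d^2\le\log W+\log(4s^2)+1+d^2$, that is,
$$us-2\log s\le\log W+1+\log4.$$
The left side is at least $u$ because $u\ge2$ and $s\ge1$. ∎

We now prove the theorem. Put $\lambda=(1-\eta/2)/(4\rho)$ and $b=2(1-\eta)/(\rho m)$. The assumption $\rho\le\eta/8$ gives $\lambda>1$ and $8(\lambda-1)/m\ge b$.

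By group privacy and convexity, $\int\mathbb E_\mu g_y^p\,dQ(y)<\infty$ for every real $p$. So for $Q$-almost every $y$, the function $f=\log g_y$ has all exponential moments and $\mathbb E_\mu e^f=1$. Fix such a $y$. Let $\nu_q\propto e^{qf}\mu$ and $k(q)=q^{-1}\log\mathbb E_\mu e^{qf}$. Then $k(1)=0$, and differentiation gives
$$\mathrm{KL}(\nu_q\|\mu)=q^2k'(q),\qquad\mathrm{KL}(\nu_q\|\nu_1)=q(q-1)k'(q)-k(q).\tag{6}$$

Let $W_j(S_{-j})$ be the quantity $W$ of Lemma 5 for $f$ as a function of record $j$, and let $\bar W(y)=m^{-1}\sum_j\mathbb E_{\nu_1}W_j$. If $\bar W(y)$ is finite, put $Z=3+\log\bar W(y)>0$. For $1\le q\le2$, Lemma 2(2) and Lemma 5 give the first inequality below, and Lemma 2(1) with Jensen's inequality gives the second:
$$bk'(q)\le3+\frac1m\sum_j\mathbb E_{\nu_q}\log W_j\le Z+\mathrm{KL}(\nu_q\|\nu_1).$$
By (6), this reads $(b-q(q-1))k'\le Z-k$. Hence $(Z-k(q))e^{J_b(q-1)}$ is nondecreasing on $[1,1+\kappa]$. Since $J_b(\kappa)\le\log(1+1/\kappa)$,
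$$k(1+\kappa)\le Z\big(1-e^{-J_b(\kappa)}\big)\le\frac Z{1+\kappa}.$$
Thus $\mathbb E_\mu g_y^{1+\kappa}\le e^3\bar W(y)$.

It remains to integrate over $y$. Drawing $y\sim Q$ and then $S\sim\nu_1$ produces the joint law of $(S,Y)$, and the replacement record in $W_j$ is independent of this pair. So $\int\bar W\,dQ$ is an average of $\mathbb Ee^{\lambda\ell^2}$ over adjacent pairs. For an independent standard normal $\zeta$, (1) gives
$$\mathbb Ee^{\lambda\ell^2}=\mathbb Ee^{\sqrt{2\lambda}\,\zeta\ell}\le\mathbb Ee^{\rho(\sqrt{2\lambda}\,\zeta-1/2)^2}=\sqrt{2/\eta}\;e^{\rho/(2\eta)}.$$
Finally, $\sqrt2\,e^{3+1/16}<31$. ∎

### D. Proof of Theorem 3

For fixed $y$, the variables $g_i=g_y(D_i)$ are independent and identically distributed with mean one. Let $\bar g$ be their average. Then $w_i=g_i/(r\bar g)$ and $R=\int\bar g\sum_iw_i^2\,dQ$. Using $w_i^2\le w_i^{1+\kappa}$ when $\bar g\ge1/2$, and $\sum_iw_i^2\le1$ otherwise,
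$$\bar g\sum_iw_i^2\le2\sum_i(g_i/r)^{1+\kappa}+\tfrac12\mathbf 1\{\bar g<\tfrac12\}.$$
Markov's inequality and Lemma 2(3) give
$$\Pr(\bar g<\tfrac12)\le8r^{-\kappa}\,\mathbb E|g_1-1|^{1+\kappa}\le16r^{-\kappa}\,\mathbb Eg_1^{1+\kappa}.$$
By Theorem 2, $\mathbb ER\le310\,\eta^{-1/2}r^{-\kappa}$. The claim follows from Theorem 1 and the symmetry of the devices. ∎

### E. Proof of Corollary 1

Put $\kappa_1=\kappa(2\rho m)$ and $\kappa_T=\kappa(2T\rho m)$. Fix a round, let $V$ denote the earlier views, and let $\mathcal M_V$ be the mechanism used. Define $Q_V=\int\mathcal M_V(S)\,d\mu(S)$ and $g_i=d\mathcal M_V(D_i)/dQ_V$. Splitting at $g_i=\sqrt r$ and using $\sum_iw_i=1$, we get
$$R\le r^{-1/2}+\frac1r\sum_iP_i(g_i>\sqrt r).$$

If $V$ were independent of $D_i$, Theorem 2 with $\eta=1/2$ would bound the expectation of each probability by $Cr^{-\kappa_1/2}$. In fact $V$ is a $T\rho$-zCDP function of $D_i$, with the other datasets regarded as internal randomness. By Theorem 2 again, the density of $(D_i,V)$ with respect to the product of its marginals has $L^{1+\kappa_T}$ norm at most $C$.

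Hölder's inequality now gives $\mathbb ER\le Cr^{-\kappa_1\kappa_T/4}$. Apply Theorem 1 in each round, sum by the chain rule for relative entropy, and use the symmetry of the devices. ∎

### F. Proof of Theorem 4

Since $\rho\log r\to0$, the upper bound follows from Theorem 3 by letting $\eta\downarrow0$. The Gaussian mechanism gives $\Gamma_{\rm iid}\ge1/r$, which settles the case $\kappa(a)=1$.

For the other case, fix $b>2/a$ and $\varepsilon>0$, and put $x=x_b$ and $c=b/2$. By continuity of $x_b$, it suffices to prove $\Gamma_{\rm iid}\ge r^{-(1+\varepsilon)x-o(1)}$.

*Step 1: The likelihood profile.* For $0\le t\le x$, set
$$v(t)=\exp\int_0^t\frac{s\,ds}{b-s-s^2},\qquad z(t)=(1+t)v(t).$$
Then $z'(t)=bv(t)/(b-t-t^2)>0$. Write $v_1=v(x)$ and $z_1=z(x)$. Define $F:\mathbb R\to\mathbb R$ by $F(1)=\frac12-c$ and
$$F'=1\text{ on }(-\infty,1],\qquad F'(z(t))=v(t),\qquad F'=v_1\text{ on }[z_1,\infty).$$
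The derivative $F'$ is Lipschitz and takes values in $[1,v_1]$.

Let $U(z)=z^2/2-F(z)$. We have $U(1)=c$ and $\frac d{dt}U(z(t))=tvz'=\frac d{dt}(cv^2)$, so $U=cF'^2$ on $[1,z_1]$. Outside this interval, $F'$ is constant and $U$ increases with the distance from the interval. Therefore, for some $c_0>0$ and all $z$,
$$U(z)\ge cF'(z)^2\ge c,\qquad U(z)\ge c_0z^2.\tag{7}$$

Writing $2s=(1+2s)-1$ in the integral for $\log v_1^2$ gives
$$v_1^2=\frac b{b-x-x^2}\,e^{-J_b(x)}=\frac b{b-x-x^2}\cdot\frac x{1+x}.$$
With $U_1=U(z_1)=cv_1^2$, this rearranges to
$$c+z_1^2/2=(1+1/x)\,U_1.\tag{8}$$

*Step 2: The mechanism.* Put $N=(1+\varepsilon)x\log r/U_1$, so that $N\to\infty$ and $N=o(m)$. For $S,y\in\{\pm1\}^m$, let $z_{S,y}=\langle S,y\rangle/\sqrt{Nm}$. On input $S$, the mechanism outputs $y$ with probability
$$2^{-m}\exp\big(NF(z_{S,y})\big),$$
and outputs $\perp$ with the remaining probability.

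Let $X$ be a sum of $m$ independent uniform signs divided by $\sqrt m$. It satisfies $\mathbb Ee^{\lambda X^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. By (7), $U(z)\ge(1-\delta)c+\delta c_0z^2$ for every $\delta\in(0,1)$. Hence, for each fixed $s>0$,
$$\sum_y2^{-m}e^{NF(z_{S,y})+(1-s)NU(z_{S,y})}=\mathbb Ee^{X^2/2-sNU(X/\sqrt N)}\le e^{-(sc-o(1))N}.\tag{9}$$
Taking $s=1$ shows that the probability of outputting a string is at most $e^{-(c-o(1))N}$ and does not depend on $S$. In particular, the mechanism is well defined for large $r$.

*Step 3: Privacy.* For adjacent inputs, $\ell=0$ on $\perp$. On a string, $z=z_{S,y}$ changes by $2/\sqrt{Nm}$. Since $ca>1$, (7) gives a fixed $s\in(0,1/2)$ such that, for large $r$,
$$\ell^2\le(1+o(1))\frac{4N}mF'(z)^2\le4\rho(1-2s)NU(z).$$
Put $E_*=\mathbb E[e^{(1-s)NU(z)};Y\ne\perp]$, which tends to zero by (9). We use the inequality $\lambda|\ell|\le\lambda^2\rho+\ell^2/(4\rho)$ in two ranges of $\alpha$.

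If $(\alpha-1)^2\rho\ge1$, then
$$\mathbb Ee^{(1-\alpha)\ell}\le1+E_*e^{(\alpha-1)^2\rho}\le e^{(\alpha-1)^2\rho}.$$
Otherwise $\alpha^2\rho\le4$. Using (3) and $\ell^2\le4\rho e^{sNU}/s$,
$$\mathbb Ee^{(1-\alpha)\ell}\le1+\tfrac12\alpha(\alpha-1)\,\mathbb E[\ell^2e^{\alpha|\ell|}]\le1+\frac{2e^4E_*}s\,\alpha(\alpha-1)\rho.$$
For large $r$, both bounds are at most $e^{\alpha(\alpha-1)\rho}$, uniformly in $\alpha$. So the mechanism is $\rho$-zCDP.

*Step 4: The attack.* Let all records be independent uniform signs, and let $D'$ flip the first record of $S=D_1$. Define
$$\mathcal A=\{y:\ z_{S,y}\ge z_1,\ y_1=S_1\},\qquad p=P_1(\mathcal A).$$
By symmetry, $p$ does not depend on $S$, and $p=o(1)$ by (9).

The moderate deviation principle [23] gives $\Pr(X\ge z_1\sqrt N)=e^{-(1+o(1))Nz_1^2/2}$, since $N\to\infty$ and $N=o(m)$. Given a positive correlation, the first coordinates agree with probability at least $1/2$. As $F$ is increasing,
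$$p\ge\tfrac12e^{NF(z_1)}\Pr(X\ge z_1\sqrt N)=r^{-(1+\varepsilon)x-o(1)}.$$

Let $\beta(D)$ be the probability that some other device outputs an element of $\mathcal A$. Averaged over that device's dataset, its output is uniform on the cube whenever it is not $\perp$. By (9), Hoeffding's inequality and (8),
$$\mathbb E\beta(D)\le re^{-N(c+z_1^2/2-o(1))}=r^{-\varepsilon-(1+\varepsilon)x+o(1)}=o(p).$$
Thus $\beta\le p$ with probability $1-o(1)$. Fix such a $D$.

Since $F'\ge1$, the flip multiplies the probability of every $y\in\mathcal A$ by at most $e^{-\delta}$, where $\delta=2\sqrt{N/m}\to0$. The event that $H$ meets $\mathcal A$ has probability at most $2p$ under $D$. Under $D'$, its probability is smaller by at least $(1-\beta)p(1-e^{-\delta})$.

The relative entropy between Bernoulli laws with means $u$ and $u'$ is at least $(u-u')^2/(2\max\{u,u'\})$. Hence, for large $r$,
$$\mathcal L_1(D)\ge(1-o(1))\frac{p\delta^2}4=(1-o(1))\frac{pN}m\ge p\rho.$$
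Taking the expectation over $D$ completes the proof. ∎

### G. Proof of Theorem 5

Put $A=\rho m^2$.

*Below the threshold.* Let records be bits, let $\Delta=\sqrt{2\rho}$, and let $\mathcal M(S)=\Delta\sum_jS_j+\zeta$ with $\zeta$ standard normal. Device 1 holds only ones, all other devices hold only zeros, and $D'$ changes one record of device 1.

Fix $K>1$. Let $h$ be the largest upload minus $\sqrt{2A}$, clipped to $[-K,K]$. Since $re^{-(\sqrt{2A}-K)^2/2}\to0$, all other uploads lie below $\sqrt{2A}-K$ with probability $1-o(1)$. Using the same noise under both datasets, we obtain
$$\mathbb E_Dh-\mathbb E_{D'}h\ge\Delta\big(\Pr(|\zeta|\le K-1)-o(1)\big),\qquad\operatorname{Var}_{D'}h\le1+o(1).$$
Apply Lemma 2(1) to $\Delta h$. Because $h$ is bounded and $\Delta\to0$,
$$\mathrm{KL}(H_D\|H_{D'})\ge\Delta^2\big(\Pr(|\zeta|\le K-1)-\tfrac12-o(1)\big).$$
Letting $K\to\infty$ gives $\Gamma_{\rm wc}\to1$. The same argument applies after rounding the outputs to a sufficiently fine finite grid.

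*Above the threshold.* Fix any mechanism and dataset, and put $L=e^{(1+\varepsilon/2)A}$. By group privacy and Chernoff's bound, each set $\mathcal G_l=\{dP_1/dP_l\le L\}$ has $P_1$-measure at least $1-\delta$, where $\delta=e^{-\varepsilon^2A/16}\to0$.

For large $A$, it follows that $P_l\ge(2L)^{-1}P_1(\cdot\mid\mathcal G_l)$. Device $l$ can therefore be simulated by tossing a coin with heads probability $1/(2L)$, sampling from $P_1(\cdot\mid\mathcal G_l)$ on heads, and sampling from the residual law on tails.

Fix an integer $n$. Since $r/L\to\infty$, at least $n$ coins show heads with probability $1-o(1)$. Reveal the coins and all outputs except those of device 1 and the first $n$ devices with heads. The hidden outputs are within total variation distance $n\delta$ of $n+1$ independent samples from $P_1$.

For exactly independent samples, the conditional mean of $s(Y_1)$ given their multiset is the sample average of $s$, whose second moment is at most $1/(n+1)$. For any view $H'$,
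$$\mathbb E\big(\mathbb E[s(Y_1)\mid H']\big)^2=\sup_{|h|\le1}\mathbb E\big[2s(Y_1)h(H')-h(H')^2\big],$$
and the integrand lies in $[-3,1]$. Hence $\chi_1\le1/(n+1)+4n\delta+o(1)$. As $n$ is arbitrary, $\chi_1\to0$ uniformly over mechanisms and datasets.

Finally, apply Lemma 3 with a fixed parameter $\delta'$ and let $\alpha\downarrow1$. This gives $\limsup\Gamma_{\rm wc}\le C\delta'\log(e/\delta')$, which tends to zero with $\delta'$. ∎
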